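\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bn}[1]{[\![#1]\!]}

\title{Martingale difference versus white noise innovations: sharp dimension thresholds for sparse vector autoregressions under polynomial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The innovations of a vector autoregression may be modelled as independent, as martingale differences, or as merely uncorrelated. We show that in high dimension this choice determines how many series can be handled by any method. Consider a model of fixed order with a bounded number of non-zero coefficients per equation, a non-degenerate lag covariance matrix, sample size $T$, dimension $d\asymp T^{\alpha_d}$, $m\ge4$ bounded moments, and physical dependence $O(h^{-1-\alpha})$ at lag $h$, where $\alpha>0$.

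For martingale differences, the minimax sup-norm error has order $\sqrt{\log d/T}$ when $\alpha_d<m(\alpha+1/2)$, and it does not tend to zero when $\alpha_d>m(\alpha+1/2)$. For white noise, that order is attainable when $\alpha_d<m\alpha$ and unattainable when $\alpha_d>m\alpha$. The latter threshold is unchanged if the innovations have the joint moments of an i.i.d.\ sequence up to any fixed order. Between the two thresholds, the coefficients of a martingale difference model can be estimated at the parametric rate although its variances cannot. One estimator attains both thresholds without knowing the type of the innovations. For $m>4$, under minimum signal and variance conditions, a block wild bootstrap gives asymptotically exact simultaneous confidence intervals throughout both parametric ranges.

\medskip
\noindent\textbf{Key words:} Vector autoregressive time series, Martingale difference, White noise, Minimax lower bound, Physical dependence, Bootstrap.
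\end{abstract}

\section{Introduction}

Consider the vector autoregression of order $p$, or VAR($p$),
\begin{equation}\label{eq.var}
x_t=\sum_{j=1}^pA^{(j)}x_{t-j}+\epsilon_t,\qquad x_t,\epsilon_t\in\mathbf R^d,\quad t\in\mathbf Z,
\end{equation}
observed at $t=1,\dots,T$. Three hypotheses on the innovations are in common use. They may be independent. They may be martingale differences, so that \eqref{eq.var} describes the conditional mean. Or they may be white noise, so that \eqref{eq.var} describes only the best linear predictor. In fixed dimension, with enough moments and short range dependence, the choice affects standard errors but not the rate of convergence; see Romano and Thombs (1996), Francq and Zako\"ian (1998), and Gon\c{c}alves and Kilian (2004).

Y.~Zhang (2023) developed simultaneous inference for sparse high-dimensional models under the weakest hypothesis. That work allows non-stationary white noise, $m>8$ moments, and dependence decaying polynomially with exponent $\alpha>1$. It proves that a wild bootstrap for post-selection least squares is valid when $d=O(T^{\alpha_d})$ and $\alpha_d<m\alpha/(2+24\alpha)$. This raises two questions. How large can the dimension be for the best possible procedure? And is anything lost by assuming only white noise?

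This paper answers both questions. The following example shows where a loss comes from.

\begin{example}\label{ex.regime}
Let $u_t,\xi_t$ be independent standard normal variables. Let $H_t$ be an independent, symmetric, stationary process that is usually $0$ but occasionally stays at $\pm1$ for a long time. Put $v_t=\theta u_{t-1}+\eta_t$, where
\[
\eta_t=\xi_t+aH_tu_{t-1}\qquad\text{or}\qquad \eta_t=(1+aH_t)\xi_t .
\]
In both cases $(u_t,v_t)$ is a VAR(1) with coefficient $\theta$ and white noise innovations $(u_t,\eta_t)$. Only in the second case are they martingale differences. Among many independent copies of the pair, some copy has $H_t=1$ during the whole sample. In the first case this copy is indistinguishable from a Gaussian VAR with coefficient $\theta+a$. In the second case it displays the wrong variance but the right coefficient.
\end{example}

\textbf{Related literature:} Our dependence conditions use the physical dependence measure of Wu (2005). Under polynomial decay, D.~Zhang and Wu (2017) obtain Gaussian approximations for the sample mean in dimension up to about $T^{m/2-1}$ if $\alpha>1/2-1/m$, and up to about $T^{m\alpha}$ if $\alpha<1/2-1/m$. They show that the first limit is essentially optimal for that statistic. Later results on normalized sums include Chang, Chen and Wu (2024) and the preprint arXiv:2612.26982. A limit for a given statistic need not be a limit for the statistical problem. Under geometrically decaying dependence, robust estimators handle exponentially large dimension with few moments; see D.~Zhang (2021) and Xu et al.\ (2026) for means and autocovariances, and Wang and Tsay (2023) for VAR models, including minimax lower bounds. Regularized estimation of VAR models with martingale difference innovations is studied by Masini, Medeiros and Mendes (2022) and Cubadda, Margaritella and Prifti (2026). We are not aware of a result in this literature that separates martingale differences from white noise by the dimension they permit.

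\textbf{Our contribution:} Suppose that $p$ and the number of non-zero coefficients per equation are bounded, and that the lag covariance matrix is non-degenerate. Suppose also that $m\ge4$ moments are bounded and that the dependence at lag $h$ is $O(h^{-1-\alpha})$ with $\alpha>0$. We prove that the minimax sup-norm error has the following order.
\[
\begin{array}{l|ccc}
 & \alpha_d<m\alpha & m\alpha<\alpha_d<m(\alpha+\frac12) & \alpha_d>m(\alpha+\frac12)\\ \hline
\text{martingale differences} & \sqrt{\log d/T} & \sqrt{\log d/T} & 1\\
\text{white noise} & \sqrt{\log d/T} & d^{1/m}\,T^{-\alpha-1/2+o(1)} & 1
\end{array}
\]
The martingale property therefore enlarges the parametric range of $d$ by the factor $T^{m/2}$. The first row extends to $m>2$ and $\alpha>-1/2$, which permits long memory in volatility. Three further results complete the picture.

First, no finite number of moment conditions can replace the martingale property. The threshold remains $m\alpha$ when all joint moments of the innovations up to a fixed order equal those of an i.i.d.\ sequence. Second, in the middle column the variances of a martingale difference model cannot be estimated at the parametric rate. The first row thus cannot be deduced from error bounds for estimated autocovariances. Third, for $m>4$ and under minimum signal and variance conditions, one bootstrap algorithm is valid in all three parametric cells of the table. Its Gaussian approximation is the one obtained by Y.~Zhang (2023) for post-selection least squares, so the larger range costs no efficiency relative to that estimator.

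Y.~Zhang (2023) bounds tail sums of the dependence coefficients instead of the individual coefficients. In that larger class, for $m\ge4$ and $\alpha>1/2$, we locate each threshold exponent to within $1$. This is enough to show that the two thresholds differ there as well.

\textbf{The structure of the remaining parts:} Section \ref{sec.method} defines the estimators and the bootstrap. Section \ref{sec.dep} gives the probabilistic tools. Section \ref{sec.main} states the main results, and Section \ref{sec.concl} concludes. The proofs are in the appendix.

\textbf{Notation:} For a random variable, $\|U\|_q=(\E|U|^q)^{1/q}$. For a vector, $|\cdot|_q$ is the $\ell_q$ norm. For a matrix, $|\cdot|_\infty$ is the largest absolute entry, and $\Sigma_\B$ is the principal submatrix indexed by $\B$. We write $\ell=\log T$ and $\psi_\tau(u)=\max(-\tau,\min(u,\tau))$, so $\psi_\infty$ is the identity. The median of $N$ numbers is the $\lceil N/2\rceil$th smallest. Positive constants $c,C$ may change between lines. They depend only on parameters that are held fixed as $T\to\infty$.

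\section{Setting and methodology}\label{sec.method}

Put $z_t=(x_{t-1}^\top,\dots,x_{t-p}^\top)^\top$ and $S=[A^{(1)},\dots,A^{(p)}]^\top$, with columns $S_l$. Then $x_{t,l}=S_l^\top z_t+\epsilon_{t,l}$. Each $S_l$ has at most $s$ non-zero entries, where the bound $s$ is known.

For integers $N$ and $L$, define $t_k=k\lfloor T/N\rfloor$ and the blocks
\[
B_k=\{t_{k-1}+L+p+1,\dots,t_k\},\quad k=1,\dots,N,\qquad n=|B_k|=\lfloor T/N\rfloor-L-p .
\]
For $\tau\in(0,\infty]$ and $\beta\in\mathbf R^{pd}$, the block scores and block covariances are
\[
g_{k,jl}(\beta)=\frac1n\sum_{t\in B_k}\psi_\tau(z_{t,j})(x_{t,l}-\beta^\top z_t),\qquad
\widehat\Sigma_{k,ji}=\frac1n\sum_{t\in B_k}\psi_\tau(z_{t,j})z_{t,i}.
\]

\begin{definition}[Median score estimator]\label{def.est}
Take $N=\lceil\log T\rceil$ and $L=\lfloor T/(2N)\rfloor$. Among vectors with at most $s$ non-zero entries, let $\widetilde S_l$ minimize, up to an error $1/T$,
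\[
Q_l(\beta)=\max_{j\le pd}\ \operatorname*{median}_{k\le N}\,|g_{k,jl}(\beta)| .
\]
\end{definition}

This combines the Dantzig criterion, used for VAR models by Han, Lu and Liu (2015), with the median of means, used for dependent blocks by Lerasle and Oliveira (2011). The median is taken after the score has been formed. In this way the score at the true parameter keeps its martingale structure when it has one. With $\tau=\infty$ the estimator uses neither $m$, nor $\alpha$, nor the type of the innovations. It requires a search over $O(d^s)$ supports.

For inference we add a one-step correction based on clipped block scores. The bootstrap adapts the second-order wild bootstrap of Y.~Zhang (2023), using block multipliers as in Chernozhukov, Chetverikov and Kato (2019).

\begin{algorithm}[Clipped block wild bootstrap]\label{alg}
\textbf{Input:} the observations, the bound $s$, a threshold $b_T$, and a level $1-\alpha_0$. Use $\tau=\infty$ throughout.

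1. Compute $\widetilde S$. Put $\widehat\B_l=\{j:|\widetilde S_{jl}|>b_T\}$, and reset the other entries of $\widetilde S_l$ to zero.

2. Form new blocks with $N=\lceil\exp\sqrt{\log T}\,\rceil$ and $L=\lfloor T/N^2\rfloor$. Put $\kappa=\sqrt N/\ell^7$. Let $\overline\Sigma$ be the entrywise median of $\widehat\Sigma_1,\dots,\widehat\Sigma_N$.

3. Using a pseudo-inverse if necessary, compute
\[
\Theta_{k,l}=\big(\overline\Sigma_{\widehat\B_l}\big)^{-1}\Big(\psi_\kappa\big(\sqrt n\,g_{k,jl}(\widetilde S_l)\big)\Big)_{j\in\widehat\B_l},\qquad
\widehat S_l=\widetilde S_l+\frac1{N\sqrt n}\sum_{k=1}^N\Theta_{k,l},
\]
where $\Theta_{k,l}$ is extended by zeros outside $\widehat\B_l$.

4. For independent standard normal $\zeta_1,\dots,\zeta_N$, put $\Delta^*_l=N^{-1/2}\sum_k\zeta_k\Theta_{k,l}$. Let $C^*$ be the $1-\alpha_0$ quantile of $|\Delta^*|_\infty$ given the data.

5. Report the simultaneous intervals $\widehat S_{jl}\pm C^*/\sqrt{Nn}$.
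\end{algorithm}

\section{Random vectors with polynomially decaying dependence}\label{sec.dep}

Let $e_t$, $t\in\mathbf Z$, be independent inputs, and let $x_t=G_t(\dots,e_{t-1},e_t)$. The functions $G_t$ may vary with $t$ and $T$. For a function $U$ of the inputs, $U^{(r)}$ denotes its value after $e_r$ is replaced by an independent copy. Put
\[
\delta(h)=\sup_{t,i}\big\|x_{t,i}-x_{t,i}^{(t-h)}\big\|_m ,
\]
so that $\delta(h)=0$ for $h<0$.

\begin{definition}
Let $m>2$ and $\sup_{t,i}\|x_{t,i}\|_m\le K$. The process satisfies

\textbf{(P)} with $\alpha>-1/2$, if $\delta(h)\le K(1+h)^{-1-\alpha}$ for all $h\ge0$;

\textbf{(S)} with $\alpha>0$, if $\sum_{h\ge L}\delta(h)\le K(1+L)^{-\alpha}$ for all $L\ge0$.
\end{definition}

Condition (S) is the $(m,\alpha)$-short range dependence used by Y.~Zhang (2023). For $\alpha>0$, (P) implies (S) with a larger constant.

Let $\X_k=\sigma(x_t:t\le t_k)$ and $\E_k=\E[\,\cdot\mid\X_{k-1}]$. Put $w_t=(x_t^\top,z_t^\top)^\top$. For a quantity computed from block $k$, a dagger means that all inputs $e_r$ with $r\le t_{k-1}$ are replaced by independent copies. Thus $(w_t^\dagger)_{t\in B_k}$ has the law of $(w_t)_{t\in B_k}$ and is independent of $\X_{k-1}$. The influence of the past on the block is measured by
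\[
F_k^{(q)}=\max_i\Big(\frac1n\sum_{t\in B_k}\E_k|w_{t,i}-w_{t,i}^\dagger|^q\Big)^{1/q}.
\]
This is a maximum over $O(d)$ coordinates. It will control all $O(d^2)$ products of coordinates at once.

\begin{lemma}\label{lem.couple}
Under (P), $\|F_k^{(m)}\|_m\le Cd^{1/m}L^{-\alpha-1/2}$. Under (S),
\[
\|F_k^{(m)}\|_m\le Cd^{1/m}L^{-\alpha}\qquad\text{and}\qquad
\|F_k^{(2)}\|_m\le CL^{-\alpha}\big(1+d^{1/m}n^{1/m-1/2}\big).
\]
\end{lemma}

The next lemma supplies the process $H_t$ of Example \ref{ex.regime}.

\begin{lemma}\label{lem.regime}
Fix $\mu>0$ and put $M=\lceil T\ell^2\rceil$. There is a strictly stationary, symmetrically distributed process $H_t\in[-1,1]$, a function of i.i.d.\ inputs at times $t-M+1,\dots,t$, such that
\[
\Prob(H_t\ne0)\le T^{-\mu},\quad \Prob(H_0=\dots=H_T=1)\ge T^{-\mu-o(1)},\quad
\sup_r\|H_t-H_t^{(r)}\|_m\le CT^{-1/2-\mu/m}.
\]
\end{lemma}

The last tool is a Gaussian approximation for blocks whose first two conditional moments are almost deterministic. Its proof follows the smoothing method of Chernozhukov, Chetverikov and Kato (2017).

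\begin{lemma}\label{lem.clt}
Let $N,\kappa$ be as in step 2 of Algorithm \ref{alg}. Let $X_k\in\mathbf R^{d'}$ be $\X_k$-measurable, with $|X_k|_\infty\le C\kappa$ and $\log d'\le C\ell$. Let $\Lambda,\Lambda_1,\dots,\Lambda_N$ be deterministic covariance matrices with bounded entries, with $\min_a\Lambda_{aa}\ge c$ and $|N^{-1}\sum_k\Lambda_k-\Lambda|_\infty\le\ell^{-6}$. Suppose that there are events $I_k\in\X_{k-1}$ with $\sum_k\Prob(I_k^c)\to0$ such that, on $I_k$,
\[
\sqrt N\,|\E_kX_k|_\infty+|\E_kX_kX_k^\top-\Lambda_k|_\infty\le\ell^{-6}.
\]
Then, for $\Gamma\sim\mathcal N(0,\Lambda)$,
\[
\sup_x\Big|\Prob\Big(\Big|N^{-1/2}\sum_kX_k\Big|_\infty\le x\Big)-\Prob(|\Gamma|_\infty\le x)\Big|\to0,
\]
and $|N^{-1}\sum_kX_kX_k^\top-\Lambda|_\infty\le3\ell^{-6}$ with probability tending to one.
\end{lemma}

\section{Asymptotic results}\label{sec.main}

Fix $m>2$, $p,s\ge1$, $K$, $\alpha$ and $\alpha_d>0$. Let $d=\lceil T^{\alpha_d}\rceil$, and put
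\[
\rho_T=d^{1/m}\,T^{-\alpha-1/2}.
\]

\textbf{Assumptions:}

1. The process $x_t$ is centered, weakly stationary, and satisfies \eqref{eq.var} with $\E\epsilon_tx_r^\top=0$ for $r<t$. Each support $\B_l=\{j:S_{jl}\ne0\}$ has at most $s$ elements. The smallest eigenvalue of $\Sigma=\E z_tz_t^\top$ is at least $1/K$.

2. (Used only for the bootstrap.) The matrix $S$ is not zero, its non-zero entries are at least $2b_T$ in absolute value, and $b_T\sqrt{T/\log T}\to\infty$. The joint covariance matrix $\Lambda$ of the vectors
\[
\Sigma_{\B_l}^{-1}\,\frac1{\sqrt T}\sum_{t=p+1}^T(z_{t,j}\epsilon_{t,l})_{j\in\B_l},\qquad l=1,\dots,d,
\]
has diagonal entries at least $1/K$.

\medskip
Under Assumption 1 the innovations are white noise. We call them martingale differences if $\E[\epsilon_t\mid x_{t-1},x_{t-2},\dots]=0$. We call $\tau$ a \emph{large constant} if it is fixed, finite, and satisfies $\tau^{m-2}\ge8sK^{m+1}$. All limits below are uniform over the laws satisfying the stated conditions.

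\begin{theorem}[Upper bounds]\label{thm.upper}
Suppose Assumption 1. With probability tending to one,
\[
\max_l|\widetilde S_l-S_l|_1\le C\sqrt{\log d/T}
\]
in each of the following cases.

(a) The innovations are martingale differences, (P) holds, and $\alpha_d<m(\alpha+1/2)$. Either $\tau$ is a large constant, or $m\ge4$ and $\tau=\infty$.

(b) Condition (P) holds, $m\ge4$, $\alpha_d<m\alpha$, and $\tau=\infty$.

(c) The innovations are martingale differences, (S) holds, $\alpha_d<m(\alpha+1/2)-1$, and $\tau$ is a large constant.

(d) Condition (S) holds, $m\ge4$, $\alpha>1/2$, $\alpha_d<m\alpha-1$, and $\tau=\infty$.

\noindent If (P) holds with $m\ge4$, $\alpha>0$ and $m\alpha\le\alpha_d<m(\alpha+1/2)$, and $\tau=\infty$, the same statement holds with the bound $C\rho_T\ell^{\alpha+3/2}$.
\end{theorem}

To state the converse, let $\W$ be the class of laws satisfying Assumption 1 and (P). Let $\M\subset\W$ be the subclass with martingale difference innovations. For an integer $\nu\ge2$, let $\W_\nu\subset\W$ be the subclass in which all joint moments of $(\epsilon_{t,i})_{t,i}$ of order at most $\nu$ exist and equal those of some sequence of i.i.d.\ vectors. The minimax error of a class $\mathcal P$ is
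\[
r_T(\mathcal P)=\inf\Big\{r:\ \text{some estimator }\check S\text{ satisfies }\sup_{\mathcal P}\Prob(|\check S-S|_\infty>r)\le\tfrac14\Big\}.
\]
A lower bound on $r_T(\mathcal P)$ also bounds the half-width of any fixed-width simultaneous intervals whose coverage over $\mathcal P$ is at least $3/4$.

\begin{theorem}[Lower bounds]\label{thm.lower}
Let $m>2$, $\alpha>-1/2$, and $K\ge K_0(m,\alpha)$. The following hold for large $T$.

(a) Each of $r_T(\M)$, $r_T(\W_\nu)$ and $r_T(\W)$ is at least $c\sqrt{\log d/T}$.

(b) If $\alpha_d>m(\alpha+1/2)$, then $r_T(\M)\ge1/4$.

(c) We have $r_T(\W)\ge T^{-o(1)}\min(1,\rho_T)$. The same bound holds over $\M$ when the target $S$ is replaced by the vector of variances $(\E x_{t,i}^2)_{i\le d}$.

(d) If $\alpha>0$ and $\alpha_d>m\alpha$, then $r_T(\W_\nu)\ge cT^{\gamma-1/2}$ for every
\[
0<\gamma<\min\Big(\frac12,\ \frac{\alpha_d-m\alpha}{(m+1)(\nu+1)}\Big).
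\]
The bounds remain true when the support of $S$ is known and its non-zero entries lie in $[1/4,3/4]$. Parts (a)--(c) remain true for strictly stationary processes. For $\alpha>0$, all parts remain true with (S) in place of (P).
\end{theorem}

Combining the two theorems with the bound $|S|_\infty\le K^{3/2}$, proved in Appendix B, gives the thresholds.

\begin{corollary}\label{cor}
Let $K\ge K_0(m,\alpha)$.

(i) Let $m>2$ and $\alpha>-1/2$. Then $r_T(\M)\asymp\sqrt{\log d/T}$ if $\alpha_d<m(\alpha+1/2)$, and $r_T(\M)\asymp1$ if $\alpha_d>m(\alpha+1/2)$.

(ii) Let $m\ge4$ and $\alpha>0$. Then $r_T(\W)\asymp\sqrt{\log d/T}$ if $\alpha_d<m\alpha$, and $r_T(\W)=T^{o(1)}\min(1,\rho_T)$ otherwise.

(iii) Let $m\ge4$, $\alpha>0$, and fix $\nu\ge2$. Then $r_T(\W_\nu)\asymp\sqrt{\log d/T}$ if $\alpha_d<m\alpha$. If $\alpha_d>m\alpha$, then $r_T(\W_\nu)$ exceeds this order by at least a positive power of $T$.
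\end{corollary}

For instance, with $m=6$ and $\alpha=1/10$ the parametric rate ends at $d=T^{0.6}$ for white noise and at $d=T^{3.6}$ for martingale differences. Under (S), with $m\ge4$ and $\alpha>1/2$, the two threshold exponents lie in the disjoint intervals $[m\alpha-1,m\alpha]$ and $[m(\alpha+\frac12)-1,m(\alpha+\frac12)]$.

\begin{remark}[Independent innovations]
Suppose Assumption 1 holds, $m$ moments are bounded, the $\epsilon_t$ are independent, and the powers of the companion matrix decay geometrically in maximum row sum norm. Taking $e_t=\epsilon_t$ gives (P) for every $\alpha$, with $K$ depending on $\alpha$. Theorem \ref{thm.upper}(a) then applies for every $\alpha_d$. The models in Theorem \ref{thm.lower} are VAR(1) models with $(A^{(1)})^2=0$ and row sums at most $3/4$. Both thresholds are therefore caused by the innovations and not by persistence of the autoregression.
\end{remark}

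\begin{remark}[Least squares]
Let $m\ge4$ and $\alpha_d>m/4-1$. Least squares can then miss the parametric rate for every $\alpha$, even with known support and martingale differences. Choose $c\in(1/2,1)$ with $cm/2<\alpha_d+1$. Let $V_t$ be i.i.d., equal to $T^{c/2}$ with probability $T^{-cm/2}$ and to $1$ otherwise. With independent random signs $\sigma_t,\sigma_t'$, put $u_t=V_t\sigma_t$ and $v_t=\theta u_{t-1}+V_{t-1}\sigma_t'$. Among $\lfloor d/2\rfloor$ independent pairs, with probability tending to one, some pair has exactly one large value among $V_1,\dots,V_{T-1}$. For the first such pair the least squares error is $(\pm T^c+O_p(\sqrt T))/(T-2+T^c)$, which has order $T^{c-1}$.
\end{remark}

The last result shows that exact simultaneous inference is possible up to the same thresholds. Write $\Prob^*$ for probability given the data.

\begin{theorem}[Gaussian approximation and bootstrap]\label{thm.boot}
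Suppose Assumptions 1 and 2 and (P), with $m>4$. Suppose either that $\alpha_d<m\alpha$, or that the innovations are martingale differences and $\alpha_d<m(\alpha+1/2)$. Let $\Gamma\sim\mathcal N(0,\Lambda)$. Then in Algorithm \ref{alg} we have $Nn/T\to1$ and
\begin{align*}
\sup_x\big|\Prob\big(\sqrt{Nn}\,|\widehat S-S|_\infty\le x\big)-\Prob(|\Gamma|_\infty\le x)\big|&=o(1),\\
\sup_x\big|\Prob^*\big(|\Delta^*|_\infty\le x\big)-\Prob(|\Gamma|_\infty\le x)\big|&=o_p(1).
\end{align*}
The intervals have simultaneous coverage tending to $1-\alpha_0$ and width $O_p(\sqrt{\log d/T})$. Under (S) in place of (P), the same holds with $\alpha$ replaced by $\alpha-1/2$ in the two conditions on $\alpha_d$.
\end{theorem}

For $\alpha>1$ we have $m\alpha/(2+24\alpha)<m/24$ and $m(\alpha-1/2)>m/2$. So the range of dimensions under (S) also contains the range of Y.~Zhang (2023).

\section{Conclusion}\label{sec.concl}

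Under (P), with $m\ge4$, $\alpha>0$ and bounded sparsity, the parametric rate extends to dimension $T^{m(\alpha+1/2)}$ if the VAR describes the conditional mean. It extends only to $T^{m\alpha}$ if the VAR describes the best linear predictor. Agreement with an i.i.d.\ sequence in autocorrelations, or in moments of any fixed order, does not close this gap. One procedure attains both thresholds, so the user need not choose between the two hypotheses when computing it.

We have not treated growing sparsity or the behaviour at the thresholds on a logarithmic scale. The exact exponents under (S) also remain to be found. The tuning in Algorithm \ref{alg} is chosen to cover the whole asymptotic range, and we make no claim about its finite-sample performance.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 514--560.
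\item Chang, J., Chen, X. and Wu, M. (2024). Central limit theorems for high dimensional dependent data. \emph{Bernoulli} 30, 712--742.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Rev. Econ. Stud.} 86, 1867--1900.
\item Cubadda, G., Margaritella, L. and Prifti, O. (2026). Broken adaptive ridge in high-dimensional vector autoregressions. arXiv:2611.18227.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. 58th FOCS}, 73--84.
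\item Francq, C. and Zako\"ian, J.-M. (1998). Estimating linear representations of nonlinear processes. \emph{J. Statist. Plann. Inference} 68, 145--165.
\item \emph{Gaussian approximation for maxima under physical dependence} (2026). arXiv:2612.26982.
\item Gon\c{c}alves, S. and Kilian, L. (2004). Bootstrapping autoregressions with conditional heteroskedasticity of unknown form. \emph{J. Econometrics} 123, 89--120.
\item Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. \emph{J. Mach. Learn. Res.} 16, 3115--3150.
\item Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.
\item Masini, R. P., Medeiros, M. C. and Mendes, E. F. (2022). Regularized estimation of high-dimensional vector autoregressions with weakly dependent innovations. \emph{J. Time Series Anal.} 43, 532--557.
\item Romano, J. P. and Thombs, L. A. (1996). Inference for autocorrelations under weak assumptions. \emph{J. Amer. Statist. Assoc.} 91, 590--600.
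\item Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. \emph{Ann. Statist.} 51, 846--877.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\item Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.
\item Zhang, D. (2021). Robust estimation of the mean and covariance matrix for high dimensional time series. \emph{Statist. Sinica} 31, 797--820.
\item Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.} 45, 1895--1919.
\item Zhang, Y. (2023). Statistical inference of high-dimensional vector autoregressive time series with non-i.i.d.\ innovations. arXiv:2310.07364.
\end{list}

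\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of the results in Section \ref{sec.dep}}

Let $U\in L^q$, $q\ge2$, be a function of $(e_r)_{r\le t}$, and let $r_0\le t$. Then $U-\E[U\mid e_r,\,r>r_0]$ is the sum over $r\le r_0$ of the terms $\E[U-U^{(r)}\mid e_r,e_{r+1},\dots]$. These are martingale differences as $r$ decreases. Burkholder's inequality and orthogonality give the standard bounds
\begin{equation}\label{eq.burk}
\begin{aligned}
\big\|U-\E[U\mid e_r,\,r>r_0]\big\|_q^2&\le C\sum_{r\le r_0}\|U-U^{(r)}\|_q^2,\\
|\mathrm{Cov}(U,V)|&\le\sum_r\|U-U^{(r)}\|_2\,\|V-V^{(r)}\|_2,
\end{aligned}
\end{equation}
where $V$ is another such function.

\begin{proof}[Proof of Lemma \ref{lem.couple}]
The variables $w_{t,i}$ and $w_{t,i}^\dagger$ have the same conditional mean given the inputs after $t_{k-1}$. For $t\in B_k$, \eqref{eq.burk} therefore gives
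\begin{equation}\label{eq.ned}
\|w_{t,i}-w_{t,i}^\dagger\|_m\le C\Big(\sum_{h>L}\delta(h)^2\Big)^{1/2}\le
\begin{cases}CL^{-\alpha-1/2}&\text{under (P)},\\ CL^{-\alpha}&\text{under (S)}.\end{cases}
\end{equation}
Bounding the maximum in $(F_k^{(m)})^m$ by a sum proves both claims on $F_k^{(m)}$.

For the last claim we use Theorem 2 of Boucheron et al.\ (2005). For a function $U$ of independent variables $e=(e_r)$ and $m\ge2$, it states that
\[
\|(U-\E U)_+\|_m\le C_m\big\|\sqrt{V^+}\big\|_m,\qquad V^+=\sum_r\E\big[(U-U^{(r)})_+^2\mid e\big].
\]
It extends to countably many variables when $U\in L^m$. Indeed, treat all inputs before time $-r_1$ as one variable; its contribution tends to zero in $L^m$ as $r_1\to\infty$.

Fix $i$, let $e=(e_r)_{r\le t_{k-1}}$, and put
\[
R_t=w_{t,i}-w_{t,i}^\dagger,\qquad U_i=\Big(\frac1n\sum_{t\in B_k}\E[R_t^2\mid e]\Big)^{1/2},\qquad
a_t=\frac{\E[R_t^2\mid e]^{1/2}}{U_i},
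\]
with $a_t=0$ if $U_i=0$. The weights $a_t$ depend only on $e$, and $\sum_ta_t^2\le n$. For fixed $e$, $U_i$ is the Hilbert norm of $R$, viewed as a function of $t$ and of the remaining random variables. Hence $U_i-U_i^{(r)}\le\langle R/U_i,R-R^{(r)}\rangle$ when $U_i>0$. Also $R_t-R_t^{(r)}=w_{t,i}-w_{t,i}^{(r)}$, because $w^\dagger$ does not depend on $e$.

Let $\Delta_{t,r}=\E[(w_{t,i}-w_{t,i}^{(r)})^2\mid e]^{1/2}$ for $r\le t_{k-1}$, and let $\Delta_{t,r}=0$ otherwise. The Cauchy--Schwarz and Minkowski inequalities give $V^+\le\sum_r(n^{-1}\sum_ta_t\Delta_{t,r})^2$. Group the terms by the lag $h=t-r$ and apply Minkowski's inequality again:
\[
\sqrt{V^+}\le\frac1n\sum_{h>L+p}\Big(\sum_{t\in B_k}a_t^2\Delta_{t,t-h}^2\Big)^{1/2}
\le\frac1{\sqrt n}\sum_{h>L+p}\max_{t\in B_k}\Delta_{t,t-h}.
\]
If $w_{t,i}$ is a coordinate of $x_{t-j}$, where $0\le j\le p$, then $\|\Delta_{t,t-h}\|_m\le\delta(h-j)$. Thus $\|\sqrt{V^+}\|_m\le Cn^{1/m-1/2}L^{-\alpha}$. By \eqref{eq.ned}, $\E U_i\le CL^{-\alpha}$. It follows that
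\[
\|\max_iU_i\|_m\le CL^{-\alpha}\big(1+d^{1/m}n^{1/m-1/2}\big).
\]
Finally $(F_k^{(2)})^2\le\E_k\max_iU_i^2$, and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.regime}]
Let $g_t$ be i.i.d.\ standard normal. Put
\[
Z_t=M^{-1/2}\sum_{h=0}^{M-1}g_{t-h},\qquad z=\sqrt{2\mu\ell},\qquad H_t=\operatorname{sign}(Z_t)\min\big(1,(|Z_t|-z)_+\big).
\]
Then $\Prob(H_t\ne0)\le e^{-z^2/2}=T^{-\mu}$. For $0\le t\le T$, the variance of $Z_t-Z_0$ is at most $2/\ell^2$. Hence
\[
\Prob(H_0=\dots=H_T=1)\ge\Prob(Z_0\ge z+2)-Te^{-\ell^2/4}=T^{-\mu-o(1)}.
\]
If $g_r$ is replaced by $g_r'$, then $H_t$ changes by at most $M^{-1/2}|g_r-g_r'|$, and only on an event of probability at most $2T^{-\mu}$. Splitting according to whether $|g_r-g_r'|\le\ell$ bounds the $L^m$ norm of the change by $C\ell M^{-1/2}T^{-\mu/m}\le CT^{-1/2-\mu/m}$.
\end{proof}

We next use two Gaussian inequalities. Let $\Gamma\sim\mathcal N(0,\Lambda)$ in $\mathbf R^{d'}$ have variances in $[c,C]$, and let $\Gamma'\sim\mathcal N(0,\Lambda')$ with $|\Lambda'-\Lambda|_\infty\le\varepsilon\le1$. Then, for $u>0$,
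\begin{align}
\sup_x\Prob(x<|\Gamma|_\infty\le x+u)&\le Cu\sqrt{\log(2d')},\label{eq.anti}\\
\sup_x\big|\Prob(|\Gamma|_\infty\le x)-\Prob(|\Gamma'|_\infty\le x)\big|&\le C\varepsilon^{1/3}\log^{2/3}(3d'/\varepsilon).\label{eq.comp}
\end{align}
These are Nazarov's inequality (Chernozhukov, Chetverikov and Kato 2017, Lemma A.1) and Theorem 2 of Chernozhukov, Chetverikov and Kato (2015), applied to $(\Gamma,-\Gamma)$.

\begin{proof}[Proof of Lemma \ref{lem.clt}]
Append to every vector its negative, so that $|\cdot|_\infty$ becomes a maximum of $2d'$ coordinates. Put
\[
\lambda=\ell\log(2d')\le C\ell^2,\qquad \Psi(w)=\lambda^{-1}\log\sum_ae^{\lambda w_a},\qquad \pi_a(w)=\partial_a\Psi(w).
\]
Let $f(w)=f_0(\ell(\Psi(w)-x))$, where $f_0$ is a fixed smooth function decreasing from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Then
\[
\mathbf 1\{\max_aw_a\le x-1/\ell\}\le f(w)\le\mathbf 1\{\max_aw_a\le x+1/\ell\}.
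\]
The $j$th derivative of $\Psi$ in direction $u$ is $\lambda^{j-1}$ times the $j$th cumulant of $(u_a)$ under the probability vector $\pi(w)$. The chain rule and Jensen's inequality give
\[
\sum_a|\partial_af|\le C\ell,\qquad\sum_{a,b}|\partial_{ab}f|\le C\ell^3,\qquad
|D^3f(w)[u,u,u]|\le C\ell^5\sum_a\pi_a(w)|u_a|^3 .
\]
Moreover $\pi_a(w+u)\le e^2\pi_a(w)$ if $|u|_\infty\le1/\lambda$. This condition holds for $u=X_k/\sqrt N$ when $T$ is large.

Let $\Gamma_k\sim\mathcal N(0,\Lambda_k)$ be independent of each other and of the data. Put
\[
U_k=N^{-1/2}\Big(\sum_{i<k}X_i+\sum_{i>k}\Gamma_i\Big).
\]
On $I_k$, expand $f(U_k+X_k/\sqrt N)$ and $f(U_k+\Gamma_k/\sqrt N)$ to second order, and condition on $\X_{k-1}$ and $(\Gamma_i)_{i>k}$. We have $\E_k|X_{k,a}|^3\le C\kappa$ and $\E|\Gamma_k|_\infty^3\le C\ell^{3/2}$. On $I_k^c$ use $0\le f\le1$. Summing over $k$ gives
\[
\Big|\E f\Big(\sum_k\frac{X_k}{\sqrt N}\Big)-\E f\Big(\sum_k\frac{\Gamma_k}{\sqrt N}\Big)\Big|
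\le C\ell^{-3}+\frac{C\ell^5(\kappa+\ell^{3/2})}{\sqrt N}+\sum_k\Prob(I_k^c)\to0,
\]
uniformly in $x$. The first claim follows from \eqref{eq.anti} and \eqref{eq.comp}.

For the second claim, the martingale differences $\mathbf 1_{I_k}(X_{k,a}X_{k,b}-\E_kX_{k,a}X_{k,b})$ are bounded by $C\kappa^2$, and so are their conditional variances. By Freedman's martingale Bernstein inequality, their sum exceeds $N\ell^{-6}$ in absolute value with probability at most $2\exp(-cN\ell^{-12}/\kappa^2)=2e^{-c\ell^2}$. A union bound over $a,b$ finishes the proof.
\end{proof}

\section{Proofs of the results in Section \ref{sec.main}}

Assumption 1 gives $|S_l|_2^2\le K\,S_l^\top\Sigma S_l\le K\,\E x_{t,l}^2\le K^3$. Thus $\epsilon_{t,l}$ is a linear combination of coordinates of $w_t$ whose coefficients have bounded $\ell_1$ norm. Write $Y_{k,jl}=\sqrt n\,g_{k,jl}(S_l)$. Part (iv) of the next lemma contains the factor $\sqrt n$ that separates the two thresholds.

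\begin{lemma}\label{lem.score}
Suppose Assumption 1, and (P) or (S). Let $Y,Y'$ be any two of the scores $Y_{k,jl}$ in block $k$. On the event $\{F_k^{(2)}\le1\}$:

(i) $\E_k|\widehat\Sigma_{k,ji}-\E\widehat\Sigma_{k,ji}|\le C(F_k^{(2)}+n^{-c})$.

(ii) For martingale differences and $\tau<\infty$, $\E_kY^2\le C\tau^2$.

(iii) For $m\ge4$, $\alpha>0$ and $\tau=\infty$, $\E_k|Y|\le C(1+\sqrt nF_k^{(2)})$.

(iv) Let $m\ge4$ and $\tau=\infty$. Put $\vartheta_k=F_k^{(m)}$ for martingale differences. For general innovations with $\alpha>0$, put $\vartheta_k=\sqrt nF_k^{(m)}$. On $\{\vartheta_k\le1\}$,
\[
|\E_kY|\le C\vartheta_k,\qquad\E_k|Y|^{m/2}\le C,\qquad|\E_kYY'-\E YY'|\le C\vartheta_k .
\]
\end{lemma}

\begin{proof}
Write $\bn{U}_q=(n^{-1}\sum_{t\in B_k}\E_k|U_t|^q)^{1/q}$. This is a conditional $L^q$ norm, so H\"older's inequality applies. If $U_t$ is a coordinate of $z_t$, $\psi_\tau(z_t)$ or $\epsilon_t$, then
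\begin{equation}\label{eq.bn}
\bn{U^\dagger}_q\le C,\qquad\bn{U-U^\dagger}_q\le CF_k^{(q)},\qquad q\in\{2,m\}.
\end{equation}

(i) By \eqref{eq.bn}, $\E_k|\widehat\Sigma_{k,ji}-\widehat\Sigma_{k,ji}^\dagger|\le CF_k^{(2)}$. It remains to bound $\|\widehat\Sigma_{k,ji}-\E\widehat\Sigma_{k,ji}\|_1$. Replace each summand by its conditional mean given $e_{t-h_0},\dots,e_t$, where $h_0=\lceil\sqrt n\rceil$. By \eqref{eq.ned} and H\"older's inequality, this costs at most $Cn^{-c}$. The new summands are bounded in $L^{m/2}$, and they are independent within each residue class modulo $h_0+1$. By the von Bahr--Esseen inequality with $q=\min(m/2,2)>1$, their centered average has $L^q$ norm at most $C(h_0/n)^{1-1/q}$.

(ii) The summands of $Y$ are martingale differences. Hence $\E_kY^2=\bn{\psi_\tau(z_j)\epsilon_l}_2^2\le C\tau^2$.

(iii) Resampling $e_{t-h}$ changes $z_{t,j}\epsilon_{t,l}$ by at most
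\begin{equation}\label{eq.dprime}
\delta'(h)=C\sum_{i=0}^p\delta(h-i)
\end{equation}
in $L^{m/2}$, and $\delta'$ is summable. Since $\E Y=0$, \eqref{eq.burk} gives
\[
\|Y^\dagger\|_{m/2}^2=\|Y\|_{m/2}^2\le\frac Cn\sum_r\Big(\sum_{t\in B_k}\delta'(t-r)\Big)^2\le C.
\]
Also $\E_k|Y-Y^\dagger|\le C\sqrt nF_k^{(2)}$ by \eqref{eq.bn}.

(iv) For general innovations, \eqref{eq.bn} gives $(\E_k|Y-Y^\dagger|^{m/2})^{2/m}\le C\sqrt nF_k^{(m)}$. The three claims follow because $(Y^\dagger,Y'^\dagger)$ is independent of $\X_{k-1}$ and has the law of $(Y,Y')$.

For martingale differences, $\E_kY=0$. The conditional Burkholder inequality gives
\[
\E_k|Y|^{m/2}\le C\bn{z_j\epsilon_l}_{m/2}^{m/2}\le C.
\]
Orthogonality gives
\[
\E_kY_{k,jl}Y_{k,j'l'}=\frac1n\sum_{t\in B_k}\E_k\,z_{t,j}z_{t,j'}\epsilon_{t,l}\epsilon_{t,l'} .
\]
Replacing the four factors by their daggered versions changes this by at most $CF_k^{(m)}$, by \eqref{eq.bn} and $m\ge4$. The resulting expression equals $\E Y_{k,jl}Y_{k,j'l'}$.
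\end{proof}

We also need a counting bound. Let $E_k\in\X_k$ and $I_k\in\X_{k-1}$, with $\Prob(E_k\mid\X_{k-1})\le\varpi$ on $I_k$. Successive conditioning gives, for every integer $u\ge1$,
\begin{equation}\label{eq.count}
\Prob\big(E_k\cap I_k\text{ occurs for at least }u\text{ indices }k\big)\le\binom Nu\varpi^u .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
Here $n\asymp L\asymp T/\ell$. Define
\[
\begin{array}{lll}
\text{under (P):}& \varepsilon_T=\rho_T\,\ell^{\alpha+3/2},& I_k=\{F_k^{(m)}\le\varepsilon_T\};\\[2pt]
\text{under (S):}& \varepsilon_T=(T^{-\alpha}+T^{1/m}\rho_T)\,\ell^{\alpha+3/2},& I_k=\{F_k^{(2)}\le\varepsilon_T\}.
\end{array}
\]
In every case of the theorem, $\varepsilon_T\to0$. Lemma \ref{lem.couple} and Markov's inequality give $\sum_k\Prob(I_k^c)\le CN\ell^{-m}\to0$.

Put $r=n^{-1/2}$ in cases (a) and (c), and $r=n^{-1/2}+\varepsilon_T$ in the other cases. In each case $r$ is at most a constant times the claimed bound. By Lemma \ref{lem.score}(ii)--(iv), $\E_k|g_{k,jl}(S_l)|\le Cr$ on $I_k$. H\"older's inequality gives
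\[
|\E\widehat\Sigma_{k,ji}-\Sigma_{ji}|\le K^m\tau^{2-m}\le1/(8sK).
\]

Fix $\varpi>0$. By Markov's inequality and Lemma \ref{lem.score}(i), there is a constant $C_1$ such that, for large $T$, each of the events
\[
\{|g_{k,jl}(S_l)|>C_1r\},\qquad\{|\widehat\Sigma_{k,ji}-\Sigma_{ji}|>1/(4sK)\}
\]
has conditional probability at most $\varpi$ on $I_k$. Since $N\ge\log T$, we can choose $\varpi$ so that $2^N\varpi^{N/(8s)}\le T^{-2\alpha_d-1}$. Apply \eqref{eq.count} and a union bound. With probability tending to one, for all indices simultaneously, the first event occurs in fewer than $N/4$ blocks and the second in fewer than $N/(8s)$ blocks.

On this event $Q_l(S_l)\le C_1r$, so $Q_l(\widetilde S_l)\le C_1r+1/T$. Let $v=\widetilde S_l-S_l$ and assume $v\ne0$. It has at most $2s$ non-zero entries, so some $j$ satisfies
\[
|(\Sigma v)_j|\ge\frac{v^\top\Sigma v}{|v|_1}\ge\frac{|v|_1}{2sK}.
\]
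At least $N/2$ blocks satisfy $|g_{k,jl}(\widetilde S_l)|\le C_1r+1/T$. Fewer than $N/4+2s\cdot N/(8s)=N/2$ blocks are exceptional for $(j,l)$, or for some $(j,i)$ with $v_i\ne0$. Choose a block $k$ of the first kind that is not exceptional. Then
\[
\frac{|v|_1}{4sK}\le|(\widehat\Sigma_kv)_j|=|g_{k,jl}(S_l)-g_{k,jl}(\widetilde S_l)|\le2C_1r+\frac1T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Each model consists of $J=\lfloor d/2\rfloor$ independent pairs $(u_t,v_t)$, and one additional i.i.d.\ standard normal coordinate if $d$ is odd. In each pair,
\[
v_t=\theta u_{t-1}+\eta_t,\qquad\theta\in[1/4,3/4].
\]
The innovation $(u_t,\eta_t)$ will be white noise with uncorrelated components, variances at least $1/2$, and $m$th moments bounded in terms of $m$. With $A=A^{(1)}$ we have $A^2=0$ and $x_t=\epsilon_t+A\epsilon_{t-1}$. The spectral density is bounded below by $(1-3/4)^2/(4\pi)$ times the identity, so the smallest eigenvalue of $\Sigma$ is at least $1/32$. Thus Assumption 1 holds.

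The input $e_t$ collects the independent variables with time index $t$ used in the construction. In each model $\delta(h)=0$ for $h>2M$, and we check that
\begin{equation}\label{eq.adm}
\max_{h\ge3}\delta(h)\le CT^{-1-\alpha-c}\quad\text{for some }c>0.
\end{equation}
Since $M=T^{1+o(1)}$, this gives (P) for large $T$ and $K\ge K_0(m,\alpha)$. For $\alpha>0$ it also gives (S). Below, $\xi_t,\xi_t'$ are i.i.d.\ standard normal, and $H_t$ is an independent process from Lemma \ref{lem.regime}.

\emph{Part (a).} Take $u_t=\xi_t'$, $\eta_t=\xi_t$ and $\theta=1/4$. In the $j$th hypothesis, increase the coefficient of pair $j$ by $a=c\sqrt{\log d/T}$. The Kullback--Leibler divergence from the baseline is at most $Ta^2/2$, and the $J$ hypotheses are $a$ apart. For small $c$, Fano's inequality shows that any rule for identifying $j$ errs with probability at least $1/2$ under some hypothesis. Hence $r_T\ge a/2$ in all three classes.

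\emph{Part (b).} Choose $m(\alpha+1/2)<\mu<\alpha_d$. Put $u_t=(1-|H_t|)\xi_t'$ and $\eta_t=\xi_t$. These are martingale differences, and \eqref{eq.adm} follows from Lemma \ref{lem.regime}.

Give the $J$ coefficients independent uniform priors on $\{1/4,3/4\}$, and reveal all the processes $H$ to the statistician. Since $JT^{-\mu-o(1)}\to\infty$, with probability tending to one some pair has $H_0=\dots=H_T=1$. For the first such pair $u_0=\dots=u_T=0$, so the posterior of its coefficient is uniform. Every estimator therefore errs by at least $1/4$ with average probability at least $1/2-o(1)$.

\emph{A mixture argument for parts (c) and (d).} Let $R$ and $R_1$ be the laws of the observations of two admissible pairs whose targets differ by at least $a$. Suppose that $R\ge\varpi R_1'$ for a probability measure $R_1'$, where
\begin{equation}\label{eq.hide}
J\varpi\to\infty,\qquad \mathrm{TV}(R_1,R_1')\to0 .
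\end{equation}
Let $P_0=R^{\otimes J}$, and let $P_j$ be obtained by replacing the $j$th factor by $R_1$. With $R_1'$ in place of $R_1$, the density of $J^{-1}\sum_jP_j$ with respect to $P_0$ is an average of $J$ independent variables with mean one and values in $[0,1/\varpi]$. Its variance is at most $1/(J\varpi)$. Hence $\mathrm{TV}(P_0,J^{-1}\sum_jP_j)\to0$.

Suppose an estimator had error at most $r<a/2$ with probability at least $3/4$ under all these laws. The event that it lies within $r$ of the target of $P_0$ would then have probability at least $3/4$ under $P_0$ and at most $1/4$ under every $P_j$. This is impossible for large $T$. So the minimax error is at least $a/2$.

\emph{Part (c).} Fix a small $c_0>0$, and put
\[
\mu=\alpha_d-c_0,\qquad a=\min\big(1/2,\ T^{\mu/m-\alpha-1/2-c_0}\big).
\]
For $R$ take $\theta=1/4$, $u_t=\xi_t'$ and $\eta_t=\xi_t+aH_tu_{t-1}$. Since $\E H_t=0$, we have $\E\eta_tu_r=0$ for all $r$. Since the $u_t$ are independent, $\E\eta_t\eta_r=0$ for $r\ne t$. So the innovations are white noise. Lemma \ref{lem.regime} gives \eqref{eq.adm}.

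Given $H_0=\dots=H_T=1$, the observations have the law $R_1$ of the Gaussian pair with coefficient $1/4+a$. Thus \eqref{eq.hide} holds with $R_1'=R_1$ and $\varpi=T^{-\mu-o(1)}$. As $c_0$ is arbitrary, the bound on $r_T(\W)$ follows.

For the variances, use $\eta_t=(1+aH_t)\xi_t$ in $R$ and $\eta_t=(1+a)\xi_t$ in $R_1$, both with $\theta=1/4$. Both models have martingale difference innovations, and \eqref{eq.adm} and \eqref{eq.hide} hold as before. The variances of $v_t$ differ by $(1+a)^2-1-a^2\E H_t^2\ge2a$.

\emph{Part (d).} We hide a non-Gaussian variable with Gaussian moments in one direction of a Gaussian vector, an idea used by Diakonikolas, Kane and Stewart (2017). Here the embedding must also be causal and weakly dependent. By the condition on $\gamma$, we can choose $\mu$ with
\begin{equation}\label{eq.mu}
m\big(\alpha+(\nu+1)\gamma\big)<\mu<\alpha_d-(\nu+1)\gamma .
\end{equation}

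Put $y=T^\gamma$, and let $\phi$ be the standard normal density. Let $P$ be the polynomial of degree at most $\nu$ such that
\[
\int_{-1}^1x^iP(x)\,dx=\int_{-y}^yx^i\,dx,\qquad i=0,\dots,\nu.
\]
Then $|P|\le C_\nu y^{\nu+1}$ on $[-1,1]$, for some $C_\nu\ge1$. With $\lambda=\phi(1)/(C_\nu y^{\nu+1})$, the function
\[
\varrho=\phi+\lambda\big(\mathbf 1_{[-y,y]}-P\,\mathbf 1_{[-1,1]}\big)
\]
is a probability density whose first $\nu$ moments are standard normal. It is at least $\lambda$ on $[-y,y]$ and equals $\phi$ elsewhere. The increasing map $f$ that transports $\phi$ to $\varrho$ is the identity outside $[-y,y]$. Inside this interval, $f'=\phi/\varrho(f)\le1/\lambda$. Put
\[
W=f\Big(T^{-1/2}\sum_{r=1-T}^0\xi_r'\Big).
\]
Then $W$ has density $\varrho$, $\|W\|_m\le Cy$, and $\|W-W^{(r)}\|_m\le C/(\lambda\sqrt T)$.

Let $\omega=|H_0|$ and $D_t=2T-\omega^2t$, which lies in $[T,2T]$ for $0\le t\le T$. For $1\le t\le T$ define
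\[
\chi_t=\sqrt{\frac{D_t}{D_{t-1}}}\;\xi_t+\frac{\omega W}{\sqrt{2T}}-\omega^2\sum_{r=1}^{t-1}\frac{\xi_r}{\sqrt{D_{r-1}D_r}},
\]
and put $\chi_t=\xi_t$ for all other $t$. We have the telescoping identity
\[
\sum_{r=1}^{t-1}\frac{\omega^2}{D_{r-1}D_r}=\frac1{D_{t-1}}-\frac1{2T}.
\]
Given $\omega$, the coefficient vector of $\chi_t$ in $(W,\xi_1,\dots,\xi_T)$ therefore has squared length $(D_t+\omega^2)/D_{t-1}=1$. For $t<t'\le T$, the inner product of two such vectors is $\omega^2/D_{t-1}-\omega^2/D_{t-1}=0$. Hence all joint moments of $(\chi_t)$ of order at most $\nu$ are those of i.i.d.\ standard normal variables.

For $R$, let the $u_t$ be independent random signs, and put $\theta=1/4$ and $\eta_t=u_{t-1}\chi_t$. If the $\chi_t$ were i.i.d.\ standard normal, the vectors $(u_t,\eta_t)$ would be i.i.d.\ with independent components. So the moment condition defining $\W_\nu$ holds. Also $\|\chi_t\|_m\le\|\xi_t\|_m+o(1)$, because $\gamma<1/2$.

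To verify \eqref{eq.adm}, consider the three ways in which a past input affects $\chi_t$.
\begin{itemize}
\item Resampling $\xi_r$, $r<t$, changes it by at most $C\|\omega\|_m/T\le CT^{-1-\mu/m}$ in $L^m$.
\item Resampling an input of $W$ changes it by at most $C\lambda^{-1}T^{-1-\mu/m}$.
\item Each coefficient of a $\xi_r$ is $C/T$-Lipschitz in $\omega$. Condition on the old and new values of $\omega$. This shows that resampling an input of $H_0$ changes $\chi_t$ by at most
\[
CT^{-1/2}(1+\|W\|_m)\,\|\omega-\omega^{(r)}\|_m\le CyT^{-1-\mu/m}.
\]
\end{itemize}
All three are $O(T^{-1-\mu/m+(\nu+1)\gamma})$. The first inequality in \eqref{eq.mu} gives \eqref{eq.adm}.

Finally, suppose that $\omega=1$ and that $W$ had the law $\mathcal N(y/2,1)$. Then $\chi_1,\dots,\chi_T$ would be i.i.d.\ $\mathcal N(a,1)$ with $a=y/(2\sqrt{2T})$. The observations would have the law $R_1$ of a pair with i.i.d.\ innovations and coefficient $1/4+a$. Let $R_1'$ be the law obtained when this normal variable is conditioned to lie in $[-y,y]$. Then $\mathrm{TV}(R_1,R_1')\to0$. Since $\varrho\ge\lambda$ on $[-y,y]$, we have $R\ge\varpi R_1'$ with $\varpi=\lambda\Prob(\omega=1)/2$. The second inequality in \eqref{eq.mu} gives $J\varpi\to\infty$. The mixture argument now gives $r_T(\W_\nu)\ge a/2$.
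\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.boot}]
Use the blocks of step 2. Then $N=T^{o(1)}$, $L=T^{1-o(1)}$, and $Nn/T=1-O(1/N)$. Call a sequence \emph{negligible} if it is $O(\ell^{-A})$ for every $A$. Every negative power of $N$ is negligible.

By Lemma \ref{lem.couple}, in either case of the theorem the variable $\vartheta_k$ of Lemma \ref{lem.score}(iv) satisfies $\|\vartheta_k\|_m\le CT^{-2c}$ for some $c>0$. So the events $I_k=\{\vartheta_k\le T^{-c}\}$ satisfy $\sum_k\Prob(I_k^c)\to0$.

\emph{Step 1: scores at the true parameter.} Put
\[
X_{k,l}=\Sigma_{\B_l}^{-1}\big(\psi_\kappa(Y_{k,jl})\big)_{j\in\B_l},
\]
and stack these vectors into $X_k$. Let $\Lambda_k$ be the covariance matrix of the same vector without clipping. We have $|X_k|_\infty\le C\kappa$. On $I_k$, Lemma \ref{lem.score}(iv) gives
\[
|\E_kX_k|_\infty\le C(T^{-c}+\kappa^{1-m/2}),\qquad
|\E_kX_kX_k^\top-\Lambda_k|_\infty\le C(T^{-c}+\kappa^{2-m/2}).
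\]
Since $m>4$, both $\sqrt N\kappa^{1-m/2}$ and $\kappa^{2-m/2}$ are negligible.

We next compare $N^{-1}\sum_k\Lambda_k$ with $\Lambda$. For martingale differences, the products $z_{t,j}\epsilon_{t,l}$ are uncorrelated over time and have bounded variances. So all entries are bounded, and the difference is $O(1/N)$.

In the other case $\alpha>0$. By \eqref{eq.burk} and \eqref{eq.dprime}, the covariances of these products at lag $h\ge0$ are bounded by $\sum_{i\ge0}\delta'(i)\delta'(i+h)$. These bounds are summable, and their sum over $h>L$ is $O(L^{-\alpha})$. Only $O(T/N)$ time points lie within distance $L$ of a point outside the blocks. So all entries are again bounded, and the difference is $O(1/N+L^{-\alpha})$. Lemma \ref{lem.clt} therefore applies to $X_k$.

\emph{Step 2: estimated scores.} Put $v_l=\sqrt n(\widetilde S_l-S_l)$. By Theorem \ref{thm.upper} and Assumption 2, with probability tending to one, $\widehat\B_l=\B_l$ for every $l$. On that event $v_l$ is supported in $\B_l$, and
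\[
|v_l|_1\le C\sqrt{\ell/N},\qquad\sqrt n\,g_{k,jl}(\widetilde S_l)=Y_{k,jl}-(\widehat\Sigma_kv_l)_j .
\]
Call block $k$ \emph{bad} for $l$ if $|Y_{k,jl}|>\kappa/2$ or $|\widehat\Sigma_{k,ji}-\Sigma_{ji}|>1/N$ for some $i,j\in\B_l$. By Lemma \ref{lem.score}, on $I_k$ this has conditional probability at most
\[
C\kappa^{-m/2}+CN(T^{-c}+n^{-c})\le1/N
\]
for large $T$. Apply \eqref{eq.count} with $u=\lceil\ell\rceil$. The resulting bound is at most $1/u!$, which is smaller than any power of $1/T$. So, with probability tending to one, each $l$ has at most $\ell$ bad blocks. In particular $|\overline\Sigma_{\B_l}-\Sigma_{\B_l}|_\infty\le1/N$.

In a block that is not bad, no clipping occurs, and $\Theta_{k,l}=X_{k,l}-v_l+O(\kappa/N)$ on the coordinates in $\B_l$. In a bad block the same identity holds with error $O(\kappa)$. Uniformly in $l$, it follows that on these coordinates
\[
\sqrt{Nn}\,(\widehat S_l-S_l)=\sqrt N\,v_l+\frac1{\sqrt N}\sum_k\Theta_{k,l}
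=\frac1{\sqrt N}\sum_kX_{k,l}+O(\ell^{-6}).
\]
The other coordinates of $\widehat S_l-S_l$ vanish. Lemma \ref{lem.clt} and \eqref{eq.anti} prove the first approximation.

\emph{Step 3: the bootstrap.} The bounds of Step 2 also give
\[
\max_l\frac1N\sum_k|\Theta_{k,l}-X_{k,l}|_\infty^2\le\frac{C\ell\kappa^2}N=C\ell^{-13}.
\]
Combine this with the second claim of Lemma \ref{lem.clt} and the Cauchy--Schwarz inequality. With probability tending to one, the conditional covariance matrix of the Gaussian vector $\Delta^*$, restricted to the support of $S$, is within $C\ell^{-6}$ of $\Lambda$. Now \eqref{eq.comp} proves the second approximation.

The distribution function of $|\Gamma|_\infty$ is continuous. So, with probability tending to one, $C^*$ lies between its quantiles of levels $1-\alpha_0-o(1)$ and $1-\alpha_0+o(1)$. This gives the coverage. It also gives the width, since $\E|\Gamma|_\infty\le C\sqrt{\log d}$.

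Finally, this proof and the proof of Theorem \ref{thm.upper}(a),(b) use (P) only through \eqref{eq.ned} and, for general innovations, through the polynomial decay of the tail sums of $\delta$. Under (S) the tail sums decay polynomially, and the first bound in \eqref{eq.ned} holds with $\alpha-1/2$ in place of $\alpha$. This proves the last assertion.
\end{proof}

\end{document}
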